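\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lt}{\tilde{\mathcal{L}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}

\title{A Rank-One Proof for Spurious Minima in Sparse Dictionary Learning: Counterexample and Exact Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse dictionary learning (SDL) is meant to give each concept in a neural representation its own neuron, yet trained dictionaries often contain neurons that mix concepts. To explain this, \citet{tang2025} describe the SDL loss as piecewise biconvex and state that every realizable polysemantic partition of the features is the activation pattern of a partial minimum with positive loss. This prevalence theorem cannot be proved as stated: we show that it fails for two orthonormal features with unequal weights. We replace it by a necessary and sufficient condition with a short proof. On a partition pattern, each neuron fits a rank-one matrix, and expanding one square gives the optimal decoder, the optimality condition for the encoder, and an explicit lower bound on the loss. For linearly independent features, a partition supports a partial minimum exactly when the weighted Gram matrix of each block has a positive eigenvector. The original conclusion also holds for clustered features in superposition. For ReLU and non-parallel targets, it holds for every realizable polysemantic partition once the activation region is replaced by its closure.
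\end{abstract}

\section{Introduction}

Mechanistic interpretability often models a neural representation as a sparse combination of concept directions, with more concepts than dimensions \citep{elhage2022}. Sparse autoencoders and related SDL methods try to recover those directions from observed activations \citep{bricken2023}. They do not always succeed: some learned neurons respond to several concepts, and others never respond.

\citet{tang2025} attribute these failures to the optimization landscape. Their account rests on two results. The first says that the loss is biconvex wherever the activation pattern is fixed. The second, which we take as their main theorem, says that every realizable polysemantic partition supports a partial minimum with positive loss. Its six-step proof fixes an arbitrary encoder with the required pattern, fits the decoder, and argues that both gradients vanish. We know of no other proof and no earlier correction.

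The encoder gradient need not vanish, and the theorem is false. A simpler proof at the printed strength is therefore impossible, and we do not claim one. We instead prove an exact criterion that applies to every realizable partition. The argument writes the loss as a sum of rank-one approximation errors, a classical device \citep{eckart1936,aharon2006}. The closest use that we know of is by \citet{lee2026}, who study global minima of tied Top-1 autoencoders (see Appendix~\ref{app:related}).

This paper contributes the following:
\begin{itemize}
\item We refute the prevalence theorem by changing one weight in the example that accompanies it, and we locate the faulty step in its proof.
\item We characterize all partial minima on partition patterns, and compute their loss, from a single identity.
\item We recover the original conclusion under explicit conditions on the features, and prove a closed-region version for all realizable partitions.
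\end{itemize}

\section{Preliminaries}

This section fixes the model and states the claim under study. The notation follows \citet{tang2025}, but no result of that paper is used in our proofs.

\subsection{Assumptions}

\begin{assumption}[Representations]\label{ass:rep}
The input and target representations are $W_p\mathbf{x}\in\R^{n_p}$ and $W_r\mathbf{x}\in\R^{n_r}$. Here $\mathbf{x}\in\R^n_+$ is a random feature vector, each of whose coordinates vanishes with probability at least $S$. The columns $w_p^d$ of $W_p$ are unit vectors. The columns $w_r^d$ of $W_r$ are called \emph{targets}. Each weight
\[
M_d=\Pr(\mathbf{x}=x_de_d)\,\mathbb{E}[x_d^2\mid x_d>0]
\]
is positive.
\end{assumption}

Any positive weights can occur, at any sparsity level $0<S<1$. Indeed, let the $x_d$ be independent, equal to $c_d>0$ with probability $1-S$, and zero otherwise. Then $M_d$ is $c_d^2$ times a positive constant independent of $d$.

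\subsection{Optimization Framework for SDL}

\begin{definition}[SDL Loss]
For an encoder $W_E\in\R^{n_q\times n_p}$ with rows $w_E^i$ and a decoder $W_D\in\R^{n_r\times n_q}$ with columns $w_D^i$, the approximate SDL loss is
\[
\Lt(W_D,W_E)=\sum_{d=1}^n M_d\bigl\|w_r^d-W_D\,\sigma(W_Ew_p^d)\bigr\|^2 .
\]
\end{definition}

\begin{definition}[Standard Activation]
Fix $k\in[n_q]$ and $\theta\ge0$. The \emph{standard activation} with these parameters has $\sigma(z)_i=z_i$ if $z_i>\theta$ and $z_i$ is among the $k$ largest coordinates of $z$, with ties going to the smaller index. Otherwise $\sigma(z)_i=0$.
\end{definition}

This family contains ReLU ($k=n_q$, $\theta=0$), JumpReLU ($k=n_q$), rectified Top-$k$ ($\theta=0$), and their compositions. The activation is standard unless we say otherwise.

\subsection{Activation Patterns and Partial Minima}

\begin{definition}[Activation Pattern]
A \emph{pattern} is a tuple $\cP=(\cF_1,\dots,\cF_{n_q})$ of subsets of $[n]$, called \emph{blocks}. Its \emph{region} is
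\[
\Omega_\cP=\bigl\{W_E:\ \sigma(W_Ew_p^d)_i>0\iff d\in\cF_i,\ \text{ for all } i,d\bigr\}.
\]
The pattern is \emph{realizable} if $\Omega_\cP\neq\emptyset$, \emph{polysemantic} if some block has at least two elements, and a \emph{partition} if each feature lies in exactly one block. Neuron $i$ is \emph{live} if $\cF_i\ne\emptyset$.
\end{definition}

Empty blocks are allowed, as they are in the example and proof of \citet{tang2025}. Without them, no partition with $n_q\ge n$ would be polysemantic.

\begin{definition}[Partial Minimum; cf.\ \citealp{gorski2007}]\label{def:pm}
A pair $(W_D,W_E)$ with $W_E\in\Omega_\cP$ is a \emph{partial minimum with pattern $\cP$} if $W_D$ minimizes $\Lt(\cdot,W_E)$ over all decoders and $W_E$ minimizes $\Lt(W_D,\cdot)$ over $\Omega_\cP$. We call it \emph{spurious} if its loss is positive.
\end{definition}

This is the notion used in the original proof. In these terms, the prevalence theorem reads as follows.

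\begin{claim}[{\citealp[Theorem~3.6]{tang2025}}]\label{claim}
If $n_q\ge n\ge2$, every realizable polysemantic partition is the pattern of a spurious partial minimum.
\end{claim}

The original proof also uses a hypothesis that is missing from the statement. Something of this kind is needed, because one neuron can reconstruct two identical features perfectly. We name the hypothesis whenever we use it.

\begin{assumption}[Non-parallel Targets]\label{ass:np}
Any two targets $w_r^d,w_r^{d'}$ with $d\ne d'$ are linearly independent.
\end{assumption}

\section{Theoretical Results}

Section~\ref{sec:biconvex} records the biconvex structure of the loss. Section~\ref{sec:counter} refutes Claim~\ref{claim}, and Section~\ref{sec:main} gives its replacement (Theorem~\ref{thm:main}). Section~\ref{sec:prev} derives the forms of prevalence that do hold (Theorems~\ref{thm:exact} and~\ref{thm:closed}). All four theorems are proved in Appendix~\ref{app:proofs}.

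\subsection{The Loss is Biconvex on Each Region}\label{sec:biconvex}

Fixing the pattern turns the activation into a fixed coordinate projection for each feature.

\begin{theorem}[Piecewise Biconvexity]\label{thm:biconvex}
Let $\cP$ be any pattern, and let $\sigma$ be any nonnegative activation with $\sigma(z)_i\in\{0,z_i\}$. On $\R^{n_r\times n_q}\times\Omega_\cP$, the loss agrees with an everywhere-defined function that is convex in each of $W_D$ and $W_E$ separately. If $\sigma$ is standard, then $\Omega_\cP$ is convex.
\end{theorem}

The first assertion is Theorem~3.2 of \citet{tang2025}, and our proof of it condenses theirs. Nonnegativity is implicit in their proof and cannot be dropped (Appendix~\ref{app:limits}). We add the convexity of the region, which they do not verify.

\subsection{Realizability Does Not Imply a Partial Minimum}\label{sec:counter}

We take Example~3.5 of \citet{tang2025} and make its two weights unequal.

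\begin{example}[Counterexample to Claim~\ref{claim}]\label{ex:counter}
Let $n=n_p=n_q=n_r=2$, $W_p=W_r=I$ and $M_1\ne M_2$, with any standard activation. The polysemantic partition $\cP=(\{1,2\},\emptyset)$ is realized by the encoder with rows $(\alpha,\beta)$ and $(0,0)$ whenever $\alpha,\beta>\theta$. Every encoder in $\Omega_\cP$ has a first row of this form. Writing $u=w_D^1$, its loss is
\[
M_1\|e_1-\alpha u\|^2+M_2\|e_2-\beta u\|^2 .
\]
Both $u$ and $(\alpha,\beta)$ range over open sets, so at a partial minimum the derivatives in both vanish:
\[
u=\frac{(M_1\alpha,\ M_2\beta)}{M_1\alpha^2+M_2\beta^2},
\qquad
(\alpha,\beta)=\frac{u}{\|u\|^2}.
\]
These equations give $\alpha/\beta=M_1\alpha/(M_2\beta)$, contradicting $M_1\neq M_2$. Hence no partial minimum has pattern $\cP$.
\end{example}

The example satisfies Assumptions~\ref{ass:rep} and~\ref{ass:np}. It also refutes the claim if $W_E$ is required to be optimal among all encoders, since that is a stronger requirement than Definition~\ref{def:pm}.

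The error is in Step~4 of the original proof. Between two lines of the encoder gradient, the vector $w_p^d$ is replaced by the scalar $\langle w_E^i,w_p^d\rangle$. The calculation thus shows only that the derivative vanishes in the direction of $w_E^i$ itself.

\subsection{Characterizing Partial Minima on Partition Patterns}\label{sec:main}

Let $\cP$ be a partition. For each live neuron $i$, collect its weighted targets as the columns of a matrix, and its weighted responses as a vector:
\[
T_i=\bigl[\sqrt{M_d}\,w_r^d\bigr]_{d\in\cF_i},
\qquad
G_i=T_i^\top T_i,
\qquad
a_i=\bigl(\sqrt{M_d}\,\langle w_E^i,w_p^d\rangle\bigr)_{d\in\cF_i}.
\]
We call $a=(a_i)_i\in\R^n$ the \emph{code} of $W_E$, and write $\cA_\cP$ for the set of codes of encoders in $\Omega_\cP$. These codes have positive entries. Sums over $i$ run over live neurons, and
\[
\delta_\cP=\sum_i\bigl(\tr G_i-\lambda_{\max}(G_i)\bigr).
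\]

\begin{theorem}[Exact Criterion for Spurious Partial Minima]\label{thm:main}
Let $\cP$ be a partition and let $W_E\in\Omega_\cP$ have code $a$. Put
\[
\lambda_i=\frac{a_i^\top G_ia_i}{\|a_i\|^2},
\qquad
g_i=\frac{G_ia_i-\lambda_ia_i}{\|a_i\|^2},
\qquad g=(g_i)_i .
\]
\begin{enumerate}
\item A decoder is optimal for $W_E$ exactly when $w_D^i=T_ia_i/\|a_i\|^2$ for every live $i$. Its loss is $\sum_i(\tr G_i-\lambda_i)\ge\delta_\cP$. If $\cP$ is polysemantic and Assumption~\ref{ass:np} holds, then $\delta_\cP>0$.
\item Such a decoder forms a partial minimum with $W_E$ if and only if
\begin{equation}\label{eq:criterion}
\langle g,a'-a\rangle\le0\qquad\text{for all }a'\in\cA_\cP .
\end{equation}
In particular, it suffices that each $a_i$ be an eigenvector of $G_i$. This is also necessary when $a$ is an interior point of $\cA_\cP$.
\end{enumerate}
\end{theorem}

The criterion places no restriction on the dimensions or on the features, so it describes the partial minima in every instance where Claim~\ref{claim} is true. The original Step~4 amounts to $\langle g_i,a_i\rangle=0$, which holds for every encoder and does not imply~\eqref{eq:criterion}.

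\subsection{When Spurious Partial Minima are Prevalent}\label{sec:prev}

To obtain a partial minimum with a prescribed pattern, it is now enough to realize eigenvectors as a code.

\begin{theorem}[Prevalence with the Exact Pattern]\label{thm:exact}
Let $\cP$ be a polysemantic partition, and let Assumption~\ref{ass:np} hold.
\begin{enumerate}
\item \textbf{Independent features.} Suppose the columns of $W_p$ are linearly independent. Then $\cP$ is realizable. It is the pattern of a partial minimum, necessarily spurious, if and only if every $G_i$ has an eigenvector with all entries positive. A block has such an eigenvector if its targets have pairwise positive inner products, or if it consists of two features with non-orthogonal targets.
\item \textbf{Clustered features.} Suppose $W_r=W_p$, with $n>n_p$ allowed. Suppose that, for some $\gamma\ge0$, we have $\langle w_p^d,w_p^{d'}\rangle>\gamma$ exactly when $d$ and $d'$ lie in the same block. If $\theta=0$ and $k\ge2$, require $\gamma=0$. Then $\cP$ is the pattern of a spurious partial minimum with loss $\delta_\cP$.
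\end{enumerate}
\end{theorem}

For independent features with no two targets orthogonal or parallel, every polysemantic partition into pairs and singletons therefore supports a spurious partial minimum. The theorem also shows that the failure of Claim~\ref{claim} is not isolated.

\begin{example}[Further Counterexamples]
Let $W_p=W_r=I_n$ with pairwise distinct weights. Each $G_i$ is diagonal with distinct diagonal entries, so \emph{no} polysemantic partition supports a partial minimum.

For an open set of counterexamples, take the orthogonal vectors
\[
q_1=(1,-2,-2),\qquad q_2=(-2,1,-2),\qquad q_3=(-2,-2,1),
\]
and let $B=\sum_{j=1}^3 j\,q_jq_j^\top$. Choose weights and unit vectors $w_p^d=w_r^d$ so that $\sqrt{M_d}\,w_r^d$ is column $d$ of $B^{1/2}$. The partition $([3],\emptyset,\emptyset)$ has $G_1=B$. Its eigenvalues are positive and simple, and every eigenvector has entries of both signs. These properties, and the independence of the columns of $W_p$, survive small perturbations of the features and weights.
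\end{example}

In Example~\ref{ex:counter}, the loss approaches its infimum on the region as the neuron abandons the lighter feature. For ReLU, admitting such boundary points restores existence for every realizable partition.

\begin{theorem}[Prevalence on Closed Regions]\label{thm:closed}
Let $\theta=0$ and $k\ge2$, which includes ReLU when $n_q\geq2$. Let Assumption~\ref{ass:np} hold. For every realizable polysemantic partition $\cP$, the loss attains its minimum over $\R^{n_r\times n_q}\times\overline{\Omega_\cP}$, and this minimum is at least $\delta_\cP>0$. A minimizer can be chosen in which each live neuron $i$ responds to a nonempty subset of $\cF_i$.
\end{theorem}

A joint minimizer is optimal in each variable separately. Thus Claim~\ref{claim} holds for these activations and non-parallel targets when $\Omega_\cP$ is replaced by its closure in Definition~\ref{def:pm}.

\section{Conclusion}

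On a partition pattern, the SDL loss is a sum of rank-one approximation errors. This identity separates the two halves of the prevalence claim. The loss is positive because a matrix of rank at least two cannot be fitted by one of rank one. The existence of a partial minimum does not follow from realizability, and is governed by condition~\eqref{eq:criterion}. Whether a given group of features can share a neuron at a partial minimum therefore depends on their weights and correlations.

\appendix

\section{Related Works}\label{app:related}

\subsection{Sparse Dictionary Learning}

The framework, the biconvexity argument and the least-squares decoder for a partition come from \citet{tang2025}. Treating one atom and its coefficients as a rank-one approximation is the update step of K-SVD \citep{aharon2006}, and $\delta_\cP$ is a sum of the optimal rank-one errors of \citet{eckart1936}.

\citet{lee2026} consider tied Top-1 autoencoders with fewer neurons than feature directions. They express the leading-order global optimum through top eigenvectors of the blocks of an optimal partition, under a sign assumption on those eigenvectors. They also obtain positive loss from non-collinearity. Theorem~\ref{thm:main} concerns untied models and an arbitrary prescribed partition, and it includes a converse. \citet{dorrell2026} derives necessary optimality conditions for $\ell_1$-regularized dictionary learning with freely chosen nonnegative codes.

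\subsection{Optimization Landscapes}

Partial optima of biconvex problems are surveyed by \citet{gorski2007}. The description of critical points of linear networks by eigenvectors is due to \citet{baldi1989}, and our eigenvector equation is its rank-one form. \citet{zhou2017} characterize critical points of shallow ReLU networks on certain regions of parameter space. \citet{liu2020} observes that the minimizer associated with an activation cell may lie outside that cell, which is the obstruction seen in Example~\ref{ex:counter}.

\section{Limitations}\label{app:limits}

\begin{itemize}
\item \textbf{Corrected Statement.} None of our theorems is Claim~\ref{claim} as printed. Theorem~\ref{thm:exact} keeps its conclusion and adds hypotheses. Theorem~\ref{thm:closed} covers all realizable polysemantic partitions, but its minimizer may drop features and need not be polysemantic.
\item \textbf{General Superposition.} Condition~\eqref{eq:criterion} is exact for all features. We reduce its solvability to an equivalent condition on the $G_i$ alone only when the input directions are independent.
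\item \textbf{Signed Activations.} Biconvexity can fail for unrectified Top-$k$. Take $n=n_p=n_r=k=1$, $n_q=2$, $w_p^1=w_r^1=M_1=1$ and $W_D=(-1,-1)$. All encoders on the segment from $(-1,-3)^\top$ to $(-3,-1)^\top$ have pattern $(\emptyset,\emptyset)$. The loss is $0$ at both ends and $1/4$ at $(-3/2,-5/2)^\top$.
\item \textbf{Approximate Loss.} Like the original statements, ours concern $\Lt$, which ignores co-occurring features. They do not address training dynamics.
\end{itemize}

\section{Proofs of the Theorems}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:biconvex}}\label{app:biconvex}

\begin{proof}
Let $I_d=\{i:d\in\cF_i\}$, and let $\Pi_d$ be the coordinate projection onto $I_d$. On $\Omega_\cP$ we have $\sigma(W_Ew_p^d)=\Pi_dW_Ew_p^d$, so
\[
\Lt=\sum_dM_d\|w_r^d-W_D\Pi_dW_Ew_p^d\|^2 .
\]
With either matrix fixed, this is a sum of squares of affine functions of the other, and hence convex.

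Now let $\sigma$ be standard, and put $z=W_Ew_p^d$. If some $|I_d|>k$, the region is empty. Otherwise $\sigma(z)$ has support $I_d$ exactly when $z_i>\theta$ for all $i\in I_d$ and the following holds:
\begin{itemize}
\item if $|I_d|<k$, then $z_j\le\theta$ for all $j\notin I_d$;
\item if $|I_d|=k$, then $z_j\le z_i$ for all $i\in I_d$ and $j\notin I_d$, strictly when $j<i$.
\end{itemize}
These are linear inequalities in $W_E$, so $\Omega_\cP$ is convex.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Write $u_i=w_D^i$. Each feature activates only the neuron of its own block, so throughout the region
\begin{equation}\label{eq:rankone}
\Lt=\sum_i\|T_i-u_ia_i^\top\|_F^2
=\sum_i\bigl(\tr G_i-2u_i^\top T_ia_i+\|u_i\|^2\|a_i\|^2\bigr).
\end{equation}

\textbf{Decoder.} Since $a_i\neq0$, the $i$-th term has the unique minimizer $u_i=T_ia_i/\|a_i\|^2$, with value $\tr G_i-\lambda_i\ge\tr G_i-\lambda_{\max}(G_i)\geq 0$. If the block contains two linearly independent targets, then $G_i$ has at least two positive eigenvalues, and the last inequality is strict.

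\textbf{Encoder.} With these $u_i$ fixed, \eqref{eq:rankone} is a convex quadratic in the code. Its gradient at $a$ has blocks $2(\|u_i\|^2a_i-T_i^\top u_i)=-2g_i$. The set $\cA_\cP$ is convex, being a linear image of $\Omega_\cP$. So $a$ is a minimizer over $\cA_\cP$ exactly when \eqref{eq:criterion} holds. This condition follows from $g=0$, and forces $g=0$ at an interior point. Finally, $g_i=0$ says that $a_i$ is an eigenvector of $G_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
We use the symmetric case of the theorem of \citet{perron1907}: a symmetric matrix $G$ with positive entries has a positive eigenvector for its largest eigenvalue. To see this, take a unit maximizer $v$ of $v^\top Gv$. Replacing its entries by their absolute values cannot decrease the form, so we may assume $v\ge0$. Then $v=Gv/\lambda_{\max}(G)$ has positive entries.

\textbf{Independent features.} The product $W_EW_p$ can be any $n_q\times n$ matrix. Put arbitrary numbers greater than $\theta$ in the positions $(i,d)$ with $d\in\cF_i$, and zeros elsewhere. This realizes $\cP$, and shows that $\cA_\cP$ is the open set $\prod_d(\theta\sqrt{M_d},\infty)$. Every positive vector has a multiple in this set. The equivalence and the positivity of the loss now follow from Theorem~\ref{thm:main}.

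Perron's theorem handles blocks with positive inner products. For two non-orthogonal targets, $G_i$ is a non-diagonal symmetric $2\times2$ matrix. It has orthogonal eigenvectors $(s,t)$ and $(-t,s)$ with $st\ne0$, and one of these is positive up to sign.

\textbf{Clustered features.} Each $G_i$ has positive entries. Scale its positive top eigenvector $v_i$ so that $T_iv_i$ is a convex combination of the $w_p^d$ with $d\in\cF_i$. Then $\langle T_iv_i,w_p^d\rangle$ exceeds $\gamma$ for $d\in\cF_i$, and is at most $\gamma$ otherwise.

Set $w_E^i=c\,T_iv_i$ for live neurons, and set the other rows to zero. If $\theta>0$, increase $\gamma$ slightly if necessary to make it positive, which preserves the hypothesis, and take $c=\theta/\gamma$. If $\theta=0$, take $c=1$. For each feature, the neuron of its block has the strictly largest pre-activation, and that value exceeds $\theta$. Moreover, either $k=1$ or all other pre-activations are at most $\theta$. Thus $W_E\in\Omega_\cP$.

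The code is $a_i=T_i^\top w_E^i=c\,G_iv_i$, a top eigenvector of $G_i$. Theorem~\ref{thm:main} gives a partial minimum with loss $\delta_\cP>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:closed}}

\begin{proof}
Let $K$ be the cone of encoders satisfying
\[
\langle w_E^i,w_p^d\rangle\ge0\quad(d\in\cF_i),
\qquad
\langle w_E^i,w_p^d\rangle\le0\quad(d\notin\cF_i).
\]
Since $|I_d|=1<k$, Appendix~\ref{app:biconvex} shows that $\Omega_\cP$ is obtained by making the first family of inequalities strict. Adding any positive multiple of a realizing encoder to a point of $K$ gives a point of $\Omega_\cP$. Hence $K=\overline{\Omega_\cP}$. Identity~\eqref{eq:rankone} remains valid on $K$.

The rows are constrained separately, so the $a_i$ range independently over cones $C_i$. Each $C_i$ is closed, being a linear image of a polyhedral cone, and is nonzero by realizability. Choose a unit vector $a_i^*\in C_i$ maximizing $a_i^\top G_ia_i$, and call the maximum $\mu_i$. Then $0\le\mu_i\le\lambda_{\max}(G_i)$.

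By the decoder calculation in Appendix~\ref{app:main}, the $i$-th term of \eqref{eq:rankone} is at least $\tr G_i-\mu_i$ when $a_i\ne0$. When $a_i=0$ it equals $\tr G_i$, so the same bound holds. Equality is attained at $a_i=a_i^*$ and $u_i=T_ia_i^*$. These choices minimize all terms at once, with total $\sum_i(\tr G_i-\mu_i)\ge\delta_\cP>0$. Since $a_i^*$ is nonnegative and nonzero, neuron $i$ responds to a nonempty subset of $\cF_i$.
\end{proof}

\end{document}
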